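\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ts}{\theta^{\ast}}

\begin{document}

\title{A Short Proof of Bayesian Consistency under Feedback Control on a Countable Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian Model Predictive Control (MPC) learns its model from data generated by its own inputs. Li, Lin, Zhou and Zhang gave conditions under which the resulting posterior is strongly consistent on a countable parameter space. We give a short, self-contained proof of their consistency theorem. We assume that the transition densities are continuous in the state and input, that the true parameter has positive prior mass, and that each false transition law differs from the true one at some limit point of the trajectory. The last condition is weaker than their identifiability condition. The proof applies Ville's elementary maximal inequality twice: once to eliminate a single false parameter, and once to bound all but finitely many parameters together. It needs no relative entropy, compactness argument or martingale convergence theorem.
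\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) \cite{Rawlings} selects inputs by optimizing over the predictions of a model, and learning-based schemes revise that model while the system runs \cite{Hewing}. For a Bayesian learner, the basic question is \textit{consistency}: does the posterior concentrate on the true parameter? For independent and identically distributed data, the answer goes back to Doob \cite{Doob}. Under feedback, the data are dependent and informative transitions may be arbitrarily rare.

Li, Lin, Zhou and Zhang base their Bayesian risk-averse MPC framework on a consistency theorem for this setting \cite[Theorem IV.1]{Li}, which we take as the main theorem of their paper. Their strategy is related to that of \cite{Liu}. They sum relative entropies, apply the Borel--Cantelli lemma and Pinsker's inequality, and pass to pointwise convergence of the predictive density. They then extract subsequential limits of the posterior in an infinite simplex, argue that these limits retain all their mass, and identify them by linear independence. The step concerning mass is delicate: coordinatewise convergence, on which it rests in \cite[Appendix A]{Li}, does not by itself keep mass from escaping along an infinite sequence of parameters.

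An older line of work studies \textit{likelihood ratios} directly. Borkar and Varaiya \cite{Borkar} used their martingale convergence for controlled Markov chains with finitely many parameters. For a countable set, one can combine the Hellinger criterion for singularity of Kakutani \cite{Kakutani} and Kabanov, Liptser and Shiryaev \cite{KLS} with Doob's argument (cf. \cite[Section 7.2]{Choi}). That route goes through martingale convergence and singularity of laws on path space. Walker's square-root method \cite{Walker} is more elementary, but asks for uniformly separated alternatives whose prior masses have summable square roots (cf. \cite[Theorem 3.8]{Choi}). Recently, \cite{Kazemi} applied Ville's inequality \cite{Ville} to identification among finitely many controlled models, and proved termination under bounded log-likelihood ratios and linearly growing information.

Our proof belongs to this second line, and its ingredients are classical. The supermartingale in its first step is the one underlying \cite{Kakutani,KLS}; see Vovk \cite{Vovk} for an elementary treatment. Its second step is a time-uniform form of the standard device of discarding a set of small prior mass \cite{Barron}. What we add is the observation that these two steps give the whole theorem, and that both need only a \textit{bound} on a supermartingale.

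This paper makes two contributions:
\begin{itemize}
    \item[(i)] \textit{A two-step proof}: We derive the consistency theorem of \cite{Li} from a single maximal inequality, whose three-line proof is included.
    \item[(ii)] \textit{Weaker conditions}: Pairwise separation from the true parameter replaces linear independence. Continuity of the densities in the state and input replaces smoothness and strict positivity.
\end{itemize}

Section \ref{sec:background} proves the maximal inequality, and Section \ref{sec:problem} describes the model. Section \ref{sec:learning} states the consistency theorem, which is proved in Appendix \ref{app:consistency}. Section \ref{sec:mpc} records a consequence for the closed loop and explains its relation to the stability theorems of \cite{Li}, which we do not reprove in their stated form. Section \ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

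A \textit{nonnegative supermartingale} for a filtration $(\F_k)$ is an adapted sequence $M_k\ge 0$ with $\E[M_{k+1}\mid\F_k]\le M_k$. Here $M_0$ is always a finite constant, so every $M_k$ is integrable.

\begin{lemma}[Ville's Inequality \cite{Ville}]\label{lem:ville}
A nonnegative supermartingale satisfies $\Pr(\sup_k M_k>c)\le M_0/c$ for every $c>0$. In particular, $\sup_k M_k<\infty$ with probability 1 (w.p.1).
\end{lemma}

\begin{proof}
Let $\tau$ be the first $k$ with $M_k>c$. The increments $\mathbf{1}_{\{\tau>k\}}(M_{k+1}-M_k)$ of the stopped sequence have nonpositive mean, so $c\Pr(\tau\le k)\le\E[M_{\min(\tau,k)}]\le M_0$. Let $k\to\infty$, and then $c\to\infty$ for the last claim.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

The system is
\begin{equation*}
    x_{k+1}=f(x_k,u_k,w_k,\ts),
\end{equation*}
where the state $x_k$ and input $u_k$ lie in Borel spaces $\mathcal{X}$ and $\mathcal{U}$, $w_k$ is the disturbance, and the unknown parameter $\ts$ lies in a countable set $\Theta$. As in \cite{Li}, a pair $\eta=(x,u)$ is called a \textit{context}. We write $\eta_k=(x_k,u_k)$.

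Under parameter $\theta$ and in context $\eta$, the next state has law $Q_\theta(\cdot\mid\eta)$. This law has a jointly measurable density $q_\theta(y\mid\eta)$ with respect to a fixed $\sigma$-finite measure $dy$, for example Lebesgue measure.

Let $\F_k$ be the information available once $u_k$ has been chosen. Thus $\eta_k$ is $\F_k$-measurable, and given $\F_k$ the state $x_{k+1}$ has law $Q_{\ts}(\cdot\mid\eta_k)$. The controller is otherwise arbitrary, and may be randomized or depend on the whole history.

\begin{assumption}\label{ass:cont}
For each $\theta$ and $y$, the map $\eta\mapsto q_\theta(y\mid\eta)$ is continuous.
\end{assumption}

\noindent\textbf{Remark.} Assumption IV.1 of \cite{Li} asks for a continuously differentiable, strictly positive kernel with bounded derivative in the next state. We keep only continuity in the context, which the proof in \cite{Li} also uses when it takes limits along subsequences. Remark 2 in Section \ref{sec:learning} shows that the theorem would be false if that assumption were read as regularity in the next state alone.

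\section{Bayesian Learning and Consistency}\label{sec:learning}

We first express the posterior through odds, and then state the conditions for consistency.

\subsection{Sequential Bayesian Learning}

Starting from a prior with $\pi_0(\ts)>0$, Bayes' rule gives $\pi_{k+1}(\theta)\propto\pi_k(\theta)\,q_\theta(x_{k+1}\mid\eta_k)$. Define the odds of a parameter $\theta$, and of a set $D\subseteq\Theta$, against $\ts$ by
\begin{equation}\label{eq:odds}
    R_k(\theta)=\frac{\pi_0(\theta)}{\pi_0(\ts)}\prod_{i=0}^{k-1}\frac{q_\theta(x_{i+1}\mid\eta_i)}{q_{\ts}(x_{i+1}\mid\eta_i)},
    \qquad R_k(D)=\sum_{\theta\in D}R_k(\theta).
\end{equation}
The denominators are positive w.p.1. Given $\F_i$, the $i$th factor has mean at most $\int q_\theta(y\mid\eta_i)\,dy=1$. Summing over $D$, we see that \textit{$R_k(D)$ is a nonnegative supermartingale for every $D\subseteq\Theta$}.

In particular, $1=R_k(\ts)\le R_k(\Theta)<\infty$ w.p.1. Hence the posterior $\pi_k(\theta)=R_k(\theta)/R_k(\Theta)$ is well defined, and
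\begin{equation}\label{eq:error}
    1-\pi_k(\ts)\le R_k(\Theta\setminus\{\ts\}).
\end{equation}

\subsection{Consistency of Sequential Bayesian Learning}

A \textit{limit context} is the limit of a convergent subsequence of $(\eta_k)$. Both the subsequence and its limit may depend on the realized trajectory. The hypothesis of \cite{Li} is phrased in the following terms.

\begin{definition}[Combinational Identifiability \cite{Li}]\label{def:comb}
Fix a countable family of contexts $\{\eta^m\}$. A \textbf{relation} is an absolutely summable family of scalars $(c_\theta)$ with $\sum_\theta c_\theta Q_\theta(\cdot\mid\eta^m)=0$ for all $m$. A set of parameters is \textbf{observationally non-distinguishable} if it is the support of a relation. A \textbf{blind zone} is a maximal such set with at least two elements. The \textbf{blind region} of the family, denoted $\mathcal{BR}(\eta^1)\oplus\mathcal{BR}(\eta^2)\oplus\cdots$ in \cite{Li}, is the union of its blind zones. A trajectory is \textbf{combinationally identifiable} if some countable family of its limit contexts has an empty blind region.
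\end{definition}

We need only the following consequence of this definition.

\begin{proposition}[Pairwise Separation]\label{prop:pair}
If the blind region of $\{\eta^m\}$ is empty, then for every $\theta\ne\ts$ there is an $m$ with $Q_\theta(\cdot\mid\eta^m)\ne Q_{\ts}(\cdot\mid\eta^m)$.
\end{proposition}

\begin{proof}
Otherwise the coefficients $1$ and $-1$ make $\{\theta,\ts\}$ non-distinguishable, so this pair lies in a blind zone.\footnote{That a non-distinguishable set lies in a maximal one is treated in \cite{Li} as part of the definition. To verify it, list as $\theta_1,\theta_2,\dots$ all parameters occurring in some relation, and choose relations $c^{(j)}$ of $\ell^1$-norm one with $c^{(j)}_{\theta_j}\ne0$. For $0<t<1$, the sum $\sum_j t^jc^{(j)}$ is a relation. Its coordinate at each $\theta_j$ is a nonzero power series in $t$, and so has countably many zeros. For any $t$ avoiding all these zeros, its support is the whole list.}
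\end{proof}

\begin{theorem}[Bayesian Consistency Conditions]\label{thm:main}
Let $\Theta$ be countable and let Assumption \ref{ass:cont} hold. Suppose that
\begin{itemize}
    \item[(i)] $\pi_0(\ts)>0$,
    \item[(ii)] w.p.1, for every $\theta\ne\ts$ there is a limit context $\eta$ with $Q_\theta(\cdot\mid\eta)\ne Q_{\ts}(\cdot\mid\eta)$.
\end{itemize}
Then w.p.1 we have $\pi_k(\ts)\to1$, that is, $\pi_k\to\delta_{\ts}$ in total variation.
\end{theorem}

\begin{proof}
See Appendix \ref{app:consistency}.
\end{proof}

By Proposition \ref{prop:pair}, condition (ii) holds if the trajectory is combinationally identifiable w.p.1. Theorem \ref{thm:main} therefore contains \cite[Theorem IV.1]{Li}.

\medskip
\noindent\textbf{Remark 1.} Condition (ii) is strictly weaker than combinational identifiability. It allows two false parameters to have the same kernel, and it allows the true kernel to be an average of false ones.

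\medskip
\noindent\textbf{Remark 2.} Continuity in the context cannot simply be dropped, from either theorem. Take $\Theta=\mathbb{N}$ with a prior of full support, independent standard Gaussian $w_k$, and
\begin{equation*}
    x_{k+1}=\theta\,\mathbf{1}_{\{u_k=0\}}+w_k,\qquad u_k=1/(k+1).
\end{equation*}
W.p.1, $(0,0)$ is a limit context. The laws there are distinct translates of a Gaussian, and taking Fourier transforms shows that they admit no nonzero relation. Yet $u_k$ is never zero, so $\pi_k=\pi_0$ for all $k$.

\section{Bayesian Risk-averse MPC and Stability}\label{sec:mpc}

This section is not needed for Theorem \ref{thm:main}. It shows how that theorem simplifies the passage from learning to control.

\subsection{Ambiguity Set and Control Policy}

Let $\mathcal{C}_k$ be the highest-posterior set or the equal-tail interval of $\pi_k$ at a credible level $\lambda\in(0,1)$. In either case, $\mathcal{C}_k=\{\ts\}$ whenever $\pi_k(\ts)>(1+\lambda)/2$. The ambiguity sets of \cite{Li} start from $\A_0=\mathcal{C}_0$. They are updated to $\A_k=\mathcal{C}_k$ if $\mathcal{C}_k\subseteq\A_{k-1}$, and are left unchanged otherwise. As in \cite{Li}, we assume that $\ts\in\A_k$ for all $k$.

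Let $0\in\mathcal{X}\subseteq\mathbb{R}^n$, let $l$ be the stage cost, and let $V_f\ge0$ be the terminal cost. Put
\begin{equation*}
    (T_{\A}J)(x)=\min_u\Big\{l(x,u)+\sup_{\theta\in\A}\int J(y)\,Q_\theta(dy\mid x,u)\Big\},\qquad T=T_{\{\ts\}}.
\end{equation*}
We assume that the iterates $T_{\A}^iV_f$ are measurable and have measurable minimizers. With horizon $N\ge1$, the controller applies a minimizer $u_k$ in $T_{\A_k}(T_{\A_k}^{N-1}V_f)(x_k)$.

\subsection{Closed-loop Convergence}

Recall that $\mathcal{K}_\infty$ is the class of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

\begin{corollary}[Closed-loop Convergence]\label{cor:mpc}
In the setting above, let the hypotheses of Theorem \ref{thm:main} hold. Suppose there are $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ such that, for all $x\in\mathcal{X}$ and $u\in\mathcal{U}$,
\begin{itemize}
    \item[(i)] $l(x,u)\ge\alpha_1(|x|)$,
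    \item[(ii)] $(T^NV_f)(x)\le\alpha_2(|x|)$,
    \item[(iii)] $(TV_f)(x)\le V_f(x)$.
\end{itemize}
Then w.p.1 the time $K=\inf\{k:\A_k=\{\ts\}\}$ is finite, $x_k\to0$, and for each $r>0$,
\begin{equation*}
    \Pr\Big(\sup_{k\ge K}|x_k|>r\;\Big|\;\F_K\Big)\le\frac{\alpha_2(|x_K|)}{\alpha_1(r)}.
\end{equation*}
\end{corollary}

\begin{proof}
See Appendix \ref{app:mpc}.
\end{proof}

\noindent\textbf{Remark 1.} The corollary is a counterpart of \cite[Theorem VI.1]{Li}. There, condition (iii) is stated on a terminal set but used on all of $\mathcal{X}$. In both papers the conditions are restrictive: at $x=0$, inequality \eqref{eq:descent} below forces the next state to be $0$. They therefore exclude Lebesgue transition densities. Section \ref{sec:problem} permits an atom at the origin.

\medskip
\noindent\textbf{Remark 2.} We do not claim the decay of first moments asserted in \cite[Theorem V.1]{Li}, since a Lyapunov inequality does not imply it. Let $x_{k+1}=w_kx_k$, with $w_k$ independent and uniform on $\{0,3\}$. The mean of $V(x)=|x|^{1/2}$ contracts by the factor $\sqrt3/2$ at each step, while $\E|x_k|=(3/2)^k|x_0|$.

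\section{Conclusion and Future Work}\label{sec:conclusion}

On a countable parameter space, with densities continuous in the context and positive prior mass at the true parameter, pairwise separation at limit contexts gives Bayesian consistency by two uses of one maximal inequality. The result concerns the exact posterior. Natural next steps are to treat particle approximations and to design inputs that secure separation while regulating the system.

\appendices

\section{Proof of Theorem \ref{thm:main} (Bayesian Consistency Conditions)}\label{app:consistency}

\begin{proof}
\textbf{Step 1: One false parameter.} Fix $\theta\ne\ts$. Consider the squared Hellinger distance
\begin{equation*}
    h(\eta)=\frac12\int\Big(\sqrt{q_\theta(y\mid\eta)}-\sqrt{q_{\ts}(y\mid\eta)}\Big)^2dy
    =1-\int\sqrt{q_\theta(y\mid\eta)\,q_{\ts}(y\mid\eta)}\,dy,
\end{equation*}
and put $H_k=\sum_{i<k}h(\eta_i)$. By \eqref{eq:odds},
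\begin{equation*}
    \E\big[\sqrt{R_{k+1}(\theta)}\;\big|\;\F_k\big]=\big(1-h(\eta_k)\big)\sqrt{R_k(\theta)}\le e^{-h(\eta_k)}\sqrt{R_k(\theta)}.
\end{equation*}
Since $H_{k+1}$ is $\F_k$-measurable, $e^{H_k}\sqrt{R_k(\theta)}$ is a nonnegative supermartingale. By Lemma \ref{lem:ville}, it is bounded w.p.1.

By condition (ii), almost every trajectory has a subsequence $\eta_{k_j}\to\eta$ with $h(\eta)>0$. Assumption \ref{ass:cont} and Fatou's lemma, applied to the first formula for $h$, give $\liminf_j h(\eta_{k_j})\ge h(\eta)>0$. Hence $H_k\to\infty$, and so $R_k(\theta)\to0$ w.p.1.

\medskip
\noindent\textbf{Step 2: All false parameters.} Let $S\subseteq\Theta$ be a finite set containing $\ts$. Step 1 gives $R_k(S\setminus\{\ts\})\to0$ w.p.1, so by \eqref{eq:error},
\begin{equation*}
    \limsup_k\big(1-\pi_k(\ts)\big)\le\sup_k R_k(\Theta\setminus S)\qquad\text{w.p.1.}
\end{equation*}
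Apply Lemma \ref{lem:ville} to the supermartingale $R_k(\Theta\setminus S)$. For every $\varepsilon>0$,
\begin{equation*}
    \Pr\Big(\limsup_k\big(1-\pi_k(\ts)\big)>\varepsilon\Big)\le\frac{\pi_0(\Theta\setminus S)}{\varepsilon\,\pi_0(\ts)}.
\end{equation*}
The left side does not depend on $S$, and the right side tends to $0$ as $S$ increases to $\Theta$. Since $\varepsilon$ is arbitrary, $\pi_k(\ts)\to1$ w.p.1.
\end{proof}

\section{Proof of Corollary \ref{cor:mpc} (Closed-loop Convergence)}\label{app:mpc}

After time $K$, the argument is the usual descent of the value function \cite{Rawlings,Kushner}.

\begin{proof}
By Theorem \ref{thm:main}, w.p.1 we have $\mathcal{C}_k=\{\ts\}\subseteq\A_{k-1}$ for large $k$. Thus the stopping time $K$ is finite, and $\A_k=\{\ts\}$ for all $k\ge K$.

Let $V=T^NV_f$. Since $T$ is monotone, condition (iii) gives $V\le T^{N-1}V_f$. On $\{K\le k\}$, therefore,
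\begin{equation}\label{eq:descent}
    V(x_k)=l(x_k,u_k)+\E\big[(T^{N-1}V_f)(x_{k+1})\mid\F_k\big]\ge\alpha_1(|x_k|)+\E\big[V(x_{k+1})\mid\F_k\big].
\end{equation}
Iterating on each event $\{K=j\}$ and using $V\ge0$, we obtain
\begin{equation*}
    \E\Big[\sum_{k\ge K}\alpha_1(|x_k|)\;\Big|\;\F_K\Big]\le V(x_K)\le\alpha_2(|x_K|).
\end{equation*}
The sum is thus finite w.p.1, so $x_k\to0$. It exceeds $\alpha_1(r)$ whenever $\sup_{k\ge K}|x_k|>r$, and Markov's inequality gives the stated bound.
\end{proof}

\end{document}
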